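\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\Csp}{CSP}
\DeclareMathOperator{\Qcsp}{QCSP}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\pre}{\mathcal{Q}}
\newcommand{\dL}{\overline{L}}

\newcounter{thm}
\newtheorem{theorem}[thm]{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}

\begin{document}

\title[A Fine-Grained Frontier for Dually-Closed Temporal QCSPs]{A Fine-Grained Frontier for Tractable Dually-Closed Temporal Quantified Constraint Satisfaction Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Wrona proved that the Quantified Constraint Satisfaction Problem (QCSP) of a dually-closed temporal language is in P if the language is Guarded Ord-Horn, and is NP-hard or coNP-hard otherwise. We study how far the polynomial bound can be lowered.

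For every Guarded Ord-Horn language, instances of size $m$ can be solved in time $O(m^{\omega+\varepsilon})$, where $\omega$ is the exponent of matrix multiplication. Time $m^{1+o(1)}$ suffices unless the language pp-defines both the relation $(x\neq y\vee x<z)$ and its dual. If it defines both, then the exponent $\omega$ is optimal under the $k$-Clique hypothesis, and monotone circuits unconditionally need size $m^{3-\varepsilon}$. Thus, under that hypothesis, every Guarded Ord-Horn QCSP has time exponent exactly $1$ or exactly $\omega$.
\end{abstract}

\section{Introduction}

A complexity classification usually stops once a problem has been placed in P. It then says nothing about the degree of the polynomial. Constraint satisfaction is a good setting for this finer question, since one can ask for the best degree for every member of an infinite family of problems.

In the Quantified Constraint Satisfaction Problem $\Qcsp(\Gamma)$ we are given a sentence built from the relations of a structure $\Gamma$ by conjunction and both quantifiers, and we ask whether it holds in $\Gamma$. The problem $\Csp(\Gamma)$ is the special case without universal quantifiers. We consider \emph{temporal languages}, whose relations are first-order definable in $(\Q;<)$. Their CSPs were classified by Bodirsky and K\'ara~\cite{BK10}. For their QCSPs, the following results form the background of this paper.
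\begin{enumerate}
\item Equality languages were classified in~\cite{BC10,ZMW23}, and positive languages in~\cite{CW08a,CW08b}.
\item Chen and Wrona~\cite{CW12} introduced Guarded Ord-Horn (GOH) languages. Using pebble games and local consistency, they showed that $\Qcsp(\Gamma)$ is in P for each fixed GOH language $\Gamma$.
\item Wrona showed that every dually-closed language that is not GOH has an NP-hard or coNP-hard QCSP, first within Ord-Horn~\cite{Wro14} and then in general~\cite{Wro21}.
\item Rydval, Semani\v{s}inov\'a and Wrona~\cite{RSW24} separated the polynomial from the coNP-hard cases for all Ord-Horn languages. Their additional tractable languages are not dually-closed.
\end{enumerate}

So GOH is the tractable side of the dichotomy in~\cite{Wro21}. Our main result determines its time complexity, assuming that the known algorithm for finding cliques of constant size has the optimal exponent. The answer depends on two relations, each the dual of the other:
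\[
L=\{(x,y,z)\mid x\neq y\vee x<z\},\qquad
\dL=\{(x,y,z)\mid x\neq y\vee x>z\}.
\]
We solve instances of size $m$ over any GOH language in time $O(m^{\omega+\varepsilon})$, and in time $m^{1+o(1)}$ if the language fails to pp-define $L$ or fails to pp-define $\dL$. If it defines both, an algorithm with exponent below $\omega$ would refute the $k$-Clique hypothesis. An algorithm with exponent below $2$ would also refute the Strong Exponential Time Hypothesis. Without any hypothesis, monotone circuits for these problems need size $m^{3-\varepsilon}$. To our knowledge, the algorithms and the lower bounds are new.

The structure $(\Q;L,\dL)$ shows the role of closure under duals. Its CSP can be solved in linear time, and so can both $\Qcsp(\Q;L)$ and $\Qcsp(\Q;\dL)$. Yet all our lower bounds apply to $\Qcsp(\Q;L,\dL)$. The reason is that a formula of size $m$ can describe a Boolean matrix with about $m^2$ entries. An existential block multiplies two such matrices, and a single universal quantifier, used with both $L$ and $\dL$, erases an arbitrary rectangle.

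Several ideas come from elsewhere. The encoding of a $3k$-clique as a triangle of $k$-cliques is due to Ne\v{s}et\v{r}il and Poljak~\cite{NP85}. Abboud, Backurs and Vassilevska Williams~\cite{ABV18} used it to prove a conditionally tight lower bound for context-free parsing, and their theorem is the model for ours. Our recursion follows the pattern of fast triangular factorization~\cite{BH74} and of Valiant's parser~\cite{Val75}. The lexicographic product is a standard tool for temporal constraints~\cite{BK10}.

\subsection{Outline.}
Section~\ref{sect:prelim} fixes notation and Section~\ref{sect:known} states the results that we import. In Section~\ref{sect:all} we give the algorithm for all GOH languages. Section~\ref{sect:easy} treats languages that do not define $L$, and Section~\ref{sect:hard} those that define $L$ and $\dL$. The main theorems are assembled in Section~\ref{sect:class}.

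\section{Preliminaries}
\label{sect:prelim}

\subsection{Languages and definability.}
A \emph{temporal language} is a structure on $\Q$ with finitely many relations, each first-order definable in $(\Q;<)$. A \emph{$\forall\exists\wedge$-formula} is built from atoms by conjunction and quantification. It is a \emph{pp-formula} if it has no universal quantifier. We allow equality atoms in pp-definitions. They can be removed from pp-definitions of $L$ and $\dL$ by substitution, as these relations force no two arguments to be equal.

The \emph{dual} of a relation $R$ is $\overline{R}=\{-t\mid t\in R\}$. A language is \emph{dually-closed} if it pp-defines $\overline R$ whenever it pp-defines $R$. This is equivalent to the definition by polymorphisms~\cite{Wro14,Wro21}. Replacing every relation of a language by its dual does not change the QCSP.

\subsection{Sentences and the game.}
We write a sentence as $\pre\,\phi$, with quantifier prefix $\pre$ and quantifier-free part $\phi$. Its \emph{size} $m$ is the number of variables plus the number of their occurrences in $\phi$. We number the variables $1,\ldots,n$ as in the prefix and write $u\prec v$ if $u$ is earlier than $v$. The symbol $<$ between variables compares their values.

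The existential player (EP) and the universal player (UP) assign the variables in order. A \emph{position at $d$}, for $1\le d\le n+1$, is an assignment to the variables before $d$. It is \emph{winning} if it makes the rest of the sentence true. A set of variables is \emph{constant} under an assignment if all its members have the same value.

\subsection{Running times and hypotheses.}
We use a RAM with words of $O(\log m)$ bits. The \emph{exponent} of a problem is the infimum of all $\alpha$ for which it has a deterministic $O(m^\alpha)$ algorithm. The exponent $\omega$ of matrix multiplication satisfies $2\le\omega<2.372$~\cite{ADV25}, and a recent preprint gives $\omega\le 9/4$~\cite{OAI26}. Our proofs do not depend on its value.

Cliques of size $3k$ in an $N$-vertex graph can be detected in time $N^{\omega k+o(1)}$~\cite{NP85}. The \emph{$k$-Clique hypothesis} (see~\cite{ABV18}) says that there is no $\alpha<\omega$ such that time $O(N^{\alpha k})$ suffices for all large $k$.

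The \emph{Orthogonal Vectors} problem asks, for two lists of $N$ vectors in $\{0,1\}^d$, whether some vector of the first list is orthogonal to some vector of the second. The Strong Exponential Time Hypothesis (SETH) implies that there is no $\alpha<2$ such that, for every $c$, the case $d=c\log N$ can be solved in time $O(N^\alpha)$~\cite{Wil05}.

\section{Results from the Literature}
\label{sect:known}

\subsection{Guarded Ord-Horn languages.}
A \emph{negative clause} is a disjunction of disequalities. For nonempty sets of variables $A=\{x_1,\ldots,x_p\}$ and $B=\{y_1,\ldots,y_q\}$, the \emph{arrow} $A\to B$ is the clause
\[
x_1\neq x_2\vee\cdots\vee x_1\neq x_p\ \vee\ x_1<y_1\ \vee\ y_1\neq y_2\vee\cdots\vee y_1\neq y_q .
\]
It says that if $A$ and $B$ are both constant, then the value of $A$ is smaller than that of $B$. We call $A$ its \emph{left side} and $B$ its \emph{right side}. Thus $x<y$ is $\{x\}\to\{y\}$, the relation $L$ is $\{x,y\}\to\{z\}$, and $\dL$ is $\{z\}\to\{x,y\}$.

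\begin{definition}[\cite{CW12}]
Weak inequalities $x\le y$, negative clauses and arrows are GOH formulas. A conjunction of GOH formulas is a GOH formula. If $\psi$ is a GOH formula, then so is the \emph{guarded formula}
\begin{equation}
\label{eq:guard}
x_1\le y_1\wedge\cdots\wedge x_r\le y_r\wedge(x_1\neq y_1\vee\cdots\vee x_r\neq y_r\vee\psi).
\end{equation}
A temporal language is GOH if each of its relations is defined by a GOH formula.
\end{definition}

Variables may coincide, and we read $x=y$ as $x\le y\wedge y\le x$. The dual of a GOH relation is again GOH.

\begin{theorem}[\cite{Wro21}]
\label{thm:wrona}
If a dually-closed temporal language $\Gamma$ is not GOH, then $\Qcsp(\Gamma)$ is NP-hard or coNP-hard.
\end{theorem}

\subsection{Graph algorithms and circuits.}

\begin{theorem}[{\cite[Theorem 1.8]{CKL24}}]
\label{thm:scc}
The strongly connected components of a digraph can be maintained explicitly under $m$ edge insertions, deterministically and in total time $m^{1+o(1)}$.
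\end{theorem}

\begin{theorem}[\cite{AB87}]
\label{thm:AB}
For fixed $s\geq 3$, every monotone circuit that detects cliques of size $s$ in $N$-vertex graphs has $\Omega(N^s/(\log N)^s)$ gates.
\end{theorem}

\section{An Algorithm for All Guarded Ord-Horn Languages}
\label{sect:all}

Call a sentence \emph{strict} if its quantifier-free part is a conjunction of arrows and negative clauses. We first reduce to strict sentences, then characterize their truth, and finally test the characterization by matrix multiplication. We begin with a folklore case.

\begin{lemma}
\label{lem:order}
Let $D$ be a digraph on the variables. The sentence $\pre\bigwedge_{(x,y)\in D}x<y$ is true if and only if $D$ is acyclic and no universal variable has a directed path to or from an earlier variable. This can be tested in linear time.
\end{lemma}

\begin{proof}
A cycle is unsatisfiable. Given a path of the stated kind, UP wins by playing the universal variable on the wrong side of the earlier one. Otherwise EP keeps the played values consistent with the transitive closure of $D$. A universal move cannot destroy this property. At an existential move, transitivity puts every lower bound below every upper bound. For the test, compute the earliest ancestor and the earliest descendant of each vertex along a topological order.
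\end{proof}

\subsection{Removing the guards.}
Let $\phi$ be a GOH formula. We mark some of its subformulas as \emph{active}, by a form of the usual unit propagation for Ord-Horn clauses~\cite{NB95}. Let $D$ be the digraph with an edge $(x,y)$ for each active $x\le y$, and write $x\sim y$ if $x$ and $y$ are in the same strongly connected component of $D$. Start with $\phi$ active and apply the following rules until nothing changes.
\begin{itemize}
\item The conjuncts of an active conjunction are active.
\item If a guarded formula~\eqref{eq:guard} is active, then all $x_i\le y_i$ are active. If moreover $x_i\sim y_i$ for all $i$, then $\psi$ is active.
\end{itemize}
By induction, $\phi$ entails every active formula. Hence it entails $x=y$ whenever $x\sim y$.

Now replace each variable by the earliest member of its $\sim$-class, and let $\phi'$ be the result. Let $\phi^-$ be the conjunction of the active weak inequalities, arrows and negative clauses after this substitution, omitting those of the form $x\le x$. Obtain $\phi^+$ from $\phi^-$ by making all weak inequalities strict. Then
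\begin{equation}
\label{eq:sandwich}
\phi^+\models\phi'\models\phi^- .
\end{equation}
For the second entailment, note that whenever $\psi$ was activated, the substitution turns each $x_i\neq y_i$ in~\eqref{eq:guard} into a false literal. The first follows by induction on active subformulas: in an active guarded formula either $\psi$ is active, or some $x_i\not\sim y_i$ and then $\phi^+$ contains the corresponding strict inequality.

\begin{lemma}
\label{lem:guards}
If some universal variable is not the earliest in its $\sim$-class, then $\pre\,\phi$ is false. Otherwise it is equivalent to the strict sentence $\pre\,\phi^+$. Both $\sim$ and $\phi^+$ can be computed in time $m^{1+o(1)}$.
\end{lemma}

\begin{proof}
In the first case UP violates an entailed equality. In the second case every replaced variable is existential and is forced to equal an earlier one, so $\pre\,\phi$ is equivalent to $\pre\,\phi'$. By~\eqref{eq:sandwich} it remains to show that $\pre\,\phi^-$ implies $\pre\,\phi^+$.

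The digraph $D'$ of the weak inequalities of $\phi^-$ is acyclic. If $\pre\,\phi^-$ is true, then no universal variable has a path in $D'$ to or from an earlier variable. So $\pre\bigwedge_{(x,y)\in D'}x<y$ is true by Lemma~\ref{lem:order}. The lexicographic order on $\Q\times\Q$ is isomorphic to $(\Q;<)$, so we may play there. EP follows a winning strategy for $\pre\,\phi^-$ in the first coordinate and one for $\pre\bigwedge_{(x,y)\in D'}x<y$ in the second. A literal $x\neq y$ or $x<y$ that holds in the first coordinate holds for the pairs, so all arrows and negative clauses of $\phi^-$ hold. For $(x,y)\in D'$ we have $\le$ in the first coordinate and $<$ in the second, so $x<y$. Thus EP wins $\pre\,\phi^+$.

To compute $\sim$, insert the active inequalities into the data structure of Theorem~\ref{thm:scc}. With each component keep a list of its variables and of the guard pairs $(x_i,y_i)$ that meet it. With each guarded formula keep the number of its pairs that are not yet inside a component. When two components merge, scan the shorter list, update the counters and concatenate the lists. Each entry is scanned $O(\log m)$ times, and each subformula is activated at most once.
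\end{proof}

\subsection{Truth of strict sentences.}
Fix a strict sentence. A nonempty set $P$ of variables is a \emph{port} if all its members, except possibly the earliest one, are universal. The earliest member is the \emph{root} $r(P)$. UP can make any family of pairwise disjoint ports constant. Conversely, if EP always plays \emph{fresh} values, different from all earlier ones, then only ports can be constant.

A negative clause is \emph{refutable} if every connected component of the graph of its disequalities is a port. A pair $(P,S)$ of ports is \emph{disjoint} if $P\cap S=\emptyset$, and \emph{bad} if $P\cup S$ is a port. Equivalently, it is bad if the two roots coincide or the later root is universal. We write $P^c=\{v\in P\mid v\prec c\}$.

We \emph{generate} pairs of ports at stages $n+1,n,\ldots,1$, in this order.
\begin{itemize}
\item At stage $n+1$ we generate $(P,S)$ for every arrow $P\to S$ of the sentence whose sides are ports.
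\item Let $c$ be existential. Suppose that $(P,S')$ and $(P',S)$ are disjoint pairs generated at stages greater than $c$, that $r(S')=r(P')=c$, and that $r(P),r(S)\prec c$. Then we generate $(P^c,S^c)$ at stage $c$.
\end{itemize}
Nothing is generated at the stage of a universal variable. All variables of a pair generated at stage $c$ precede $c$.

\begin{proposition}
\label{prop:truth}
A strict sentence is false if and only if it has a refutable negative clause or generates a bad pair.
\end{proposition}

\begin{proof}
\textit{(Part One)} We prove the following for every pair $(P,S)$ generated at stage $c$, by downward induction on $c$.
\begin{enumerate}
\item[(i)] Every winning position at $c$ satisfies $P\to S$.
\item[(ii)] If the pair is disjoint, $d\le c$, and both roots precede $d$, then every winning position at $d$ satisfies $P^d\to S^d$.
\end{enumerate}
To derive (ii) from (i), take a winning position at $d$ in which $P^d$ and $S^d$ are constant. The other members of $P$ and $S$ are universal and the two sets are disjoint. So UP can keep both sets constant while EP makes winning moves, until a winning position at $c$ is reached. Now apply (i).

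Claim (i) is clear for $c=n+1$. Let $(P^c,S^c)$ be generated at an existential $c$ from $(P,S')$ and $(P',S)$. A winning position at $c$ extends to a winning position at $c+1$. Neither $P$ nor $S$ contains $c$, because $c$ is existential and is not their root. Hence (ii), with $d=c+1$, gives $P^c\to\{c\}$ and $\{c\}\to S^c$. These entail $P^c\to S^c$.

If $(P,S)$ is bad, UP can make $P\cup S$ constant and thereby violate $P\to S$. By (i), the sentence is false. UP can also violate any refutable clause.

\textit{(Part Two)} Suppose that there is no refutable clause and that no bad pair is generated. EP plays fresh values and maintains the following invariant at $d$:
\begin{quote}
$P^d\to S^d$ holds for every disjoint pair $(P,S)$ that is generated at a stage $\geq d$ and whose roots both precede $d$.
\end{quote}
It is vacuous for $d=1$. Consider the move of a variable $c$, and a pair covered by the invariant at $c+1$. If both roots precede $c$, then $P^c\to S^c$ holds already and entails $P^{c+1}\to S^{c+1}$. Otherwise the later root is $c$, and $c$ is existential because the pair is not bad. So a universal move preserves the invariant.

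Let $c$ be existential. Each covered pair $(P,S')$ with $r(S')=c$ and $P^c$ constant requires $c$ to exceed the value of $P^c$. Each covered pair $(P',S)$ with $r(P')=c$ and $S^c$ constant requires $c$ to be below the value of $S^c$. There are no other requirements. Take one of each kind. Then $(P^c,S^c)$ is generated at stage $c$. If $P^c$ and $S^c$ intersected, their union would be constant, hence a port, and the pair would be bad. So the pair is disjoint, and by the invariant at $c$ the lower bound is smaller than the upper bound. Therefore EP has a fresh value that meets all requirements.

Suppose that an arrow $A\to B$ fails at the end of the play. Then $A$ and $B$ are constant, hence ports. By the invariant at $n+1$ they intersect. So $A\cup B$ is constant and $(A,B)$ is bad, a contradiction. A negative clause cannot fail either, since all its components would be constant and it would be refutable.
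\end{proof}

\subsection{Generating the pairs by matrix multiplication.}

\begin{proposition}
\label{prop:omega}
For every $\varepsilon>0$, strict sentences can be decided in time $O(m^{\omega+\varepsilon})$.
\end{proposition}

\begin{proof}
Refutable clauses are found in linear time. It remains to compute the generated pairs.

Consider the arrows whose sides are ports. Let $\mathcal{P}$ list the nonempty initial segments of their left sides with respect to $\prec$, and let $\mathcal{S}$ do the same for the right sides. Equal sets that come from different arrows are kept as different entries. Both lists have length at most $m$, and every generated pair occurs in $\mathcal{P}\times\mathcal{S}$.

In time $O(m^2)$ we tabulate all truncations $P^c$ and $S^c$, and which pairs are bad or disjoint. For disjointness, let $p$ and $s$ be the last members of $P$ and $S$. Then $P$ meets $S$ if and only if $p=s$, or $P\setminus\{p\}$ meets $S$, or $P$ meets $S\setminus\{s\}$.

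Let $Z$ be the Boolean $\mathcal{P}\times\mathcal{S}$ matrix of generated pairs, and let $Z_0$ mark those of stage $n+1$. Define Boolean matrices $X$ and $Y$ as follows, for existential $c$.
\begin{itemize}
\item Put $X[P^c,c]=1$ for each disjoint $(P,S')$ with $Z[P,S']=1$ and $r(P)\prec r(S')=c$.
\item Put $Y[c,S^c]=1$ for each disjoint $(P',S)$ with $Z[P',S]=1$ and $r(S)\prec r(P')=c$.
\end{itemize}
All other entries are $0$. The pairs of stage $c$ form the product of column $c$ of $X$ and row $c$ of $Y$. Hence
\begin{equation}
\label{eq:rec}
Z=Z_0\vee XY .
\end{equation}
Column $c$ of $X$ and row $c$ of $Y$ depend only on the columns and rows of $Z$ with root $c$. These in turn receive contributions only from stages greater than $c$.

Add dummy variables so that $n$ is a power of two. For an interval $I$ of variables, let $\mathcal{P}_I$ and $\mathcal{S}_I$ be the entries with root in $I$, and put $w(I)=|\mathcal{P}_I|+|\mathcal{S}_I|$. We initialize $Z$ to $Z_0$ and call $\mathrm{Solve}(\{1,\ldots,n\})$. Whenever $\mathrm{Solve}(I)$ is called, the rows $\mathcal{P}_I$ and the columns $\mathcal{S}_I$ contain the contributions of all stages beyond $I$. The call computes column $c$ of $X$ and row $c$ of $Y$ for all $c\in I$.

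If $I=\{c\}$, these rows and columns of $Z$ are final, and we apply the definitions of $X$ and $Y$ in time $O(m(w(I)+1))$. Otherwise split $I$ into its earlier half $I_0$ and its later half $I_1$. Call $\mathrm{Solve}(I_1)$. Add to $Z$, by entrywise disjunction, the two products
\[
X[\mathcal{P}_{I_0},I_1]\cdot Y[I_1,\mathcal{S}]
\qquad\text{and}\qquad
X[\mathcal{P},I_1]\cdot Y[I_1,\mathcal{S}_{I_0}].
\]
This establishes the condition for $I_0$, and we call $\mathrm{Solve}(I_0)$. Every row is final once its root has been processed. So at the end we can scan $Z$ for a bad pair.

Put $\beta=\omega+\varepsilon>2$ and $s=|I_1|$. Cutting the two products into $s\times s$ blocks, we compute them in time
\[
O\bigl((m/s)\,(w(I)/s+1)\,s^{\beta}\bigr)=O\bigl(m\,(w(I)+s)\,s^{\beta-2}\bigr).
\]
The intervals of one recursion level are disjoint, so the level costs $O(m^2s^{\beta-2})$. The sum over the powers of two $s\le m$ is $O(m^\beta)$. The singleton intervals cost $O(m^2)$ in total.
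\end{proof}

\section{Languages That Do Not Define $L$}
\label{sect:easy}

Matrices were needed because a pair may intersect without being bad. This cannot happen if one of its sides is a singleton.

\begin{lemma}
\label{lem:onesided}
Strict sentences in which every arrow between ports has a singleton left side can be decided in linear time.
\end{lemma}

\begin{proof}
Let $\Phi$ be such a sentence, and reject if it has a refutable clause. Let $\Psi$ have the same prefix and the constraint $x<r(S)$ for each arrow $\{x\}\to S$ of $\Phi$ in which $S$ is a port.

In both sentences every generated pair has the form $(\{x\},S)$. If it is not disjoint, then $x\in S$ and it is bad. So all pairs are disjoint until a bad one appears. Up to and including that stage, downward induction shows that $\Phi$ and $\Psi$ generate the same pairs of roots. Badness depends only on the roots. By Proposition~\ref{prop:truth} the two sentences are equivalent, and Lemma~\ref{lem:order} decides $\Psi$.
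\end{proof}

This lemma and its dual give the three linear-time claims about $L$ and $\dL$ in the introduction. For the CSP, note that without universal variables all ports are singletons.

Call a conjunction of arrows and negative clauses \emph{left-simple} if all its arrows have singleton left sides. We show that $L$ is the only obstruction to this form.

\begin{lemma}
\label{lem:defineL}
Let $\rho$ be a conjunction of arrows and negative clauses. Then $\rho$ is equivalent to a left-simple formula, or the relation defined by $\rho$ pp-defines $L$.
\end{lemma}

\begin{proof}
Among all such conjunctions equivalent to $\rho$, choose one that minimizes the sum of $|A|-1$ over its arrows $A\to B$, and call it $\rho$ again. Suppose that it has an arrow $A\to B$ with $|A|\ge2$. Then:
\begin{enumerate}
\item[(a)] $\rho$ does not entail $A'\to B$ for any nonempty $A'\subsetneq A$;
\item[(b)] $\rho$ has a solution $t$ in which $A$ and $B$ are both constant.
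\end{enumerate}
Indeed, otherwise we could replace $A\to B$ by $A'\to B$, or by the negative clause saying that $A$ or $B$ is not constant. Either replacement entails $A\to B$ and lowers the sum.

By (b), $A$ and $B$ are disjoint. Partition $A$ into nonempty sets $A_1,A_2$. Obtain $\rho'$ by replacing the variables of $A_1$, $A_2$ and $B$ by new variables $x$, $y$ and $z$, respectively. Then $t$ gives a solution of $\rho'$ with $x=y<z$.

Let $D$ be the digraph of those arrows of $\rho'$ whose two sides are singletons. It is acyclic, because $t$ satisfies it. Every injective assignment that satisfies the edges of $D$ satisfies $\rho'$. The other arrows hold by injectivity. So do the negative clauses, each of which has a literal on two distinct variables because $t$ satisfies it.

We claim that no directed path of $D$ joins two of $x,y,z$. The solution $t$ excludes all paths except those from $x$ or $y$ to $z$. Take a shortest such path, say from $x$. It avoids $y$. So each of its edges comes from an arrow of $\rho$ in which each side is a subset of $A_1$, a subset of $B$, or a single variable outside $A\cup B$. When $A_1$ and $B$ are constant, these arrows form a chain of strict inequalities from $A_1$ to $B$. Hence $\rho$ entails $A_1\to B$, contrary to (a).

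Let $T(x,y,z)$ result from $\rho'$ by quantifying all other variables existentially. By the claim, $D$ has a linear extension that orders $x,y,z$ in any prescribed way. So $T$ contains all injective triples. It also contains the triples with $x=y<z$, and $T\subseteq L$ because of the arrow $A\to B$. In particular, $T(w,w,z)$ defines $w<z$. Finally,
\[
L(x,y,z)\iff\exists w\,\bigl(T(x,y,w)\wedge T(w,w,z)\bigr).
\]
From left to right, choose $w$ below $x,y,z$ if $x\neq y$, and between $x$ and $z$ if $x=y$. From right to left, $x=y$ gives $x<w<z$.
\end{proof}

\begin{proposition}
\label{prop:linear}
If a GOH language $\Gamma$ does not pp-define $L$, then $\Qcsp(\Gamma)$ can be solved in time $m^{1+o(1)}$.
\end{proposition}

\begin{proof}
Replace each constraint by a fixed GOH definition of its relation, and apply Lemma~\ref{lem:guards} to the resulting formula $\phi$. Let $\theta$, $\theta^-$ and $\theta^+$ be the parts of $\phi'$, $\phi^-$ and $\phi^+$ that come from one constraint $R(x_1,\ldots,x_p)$. Up to renaming, they depend only on $R$ and on which of the $x_i$ are $\sim$-equivalent. So there are finitely many possibilities. The proof of~\eqref{eq:sandwich} applies to each constraint separately and gives $\theta^+\models\theta\models\theta^-$.

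We show that $\theta^+$ is equivalent to a left-simple formula. This is clear if $\theta^+$ is unsatisfiable or $\theta^-$ contains no arrow. Otherwise $\theta$ is satisfiable but has no constant solution. Take a solution with the fewest distinct values and identify the variables that it makes equal. The resulting formula has at least two variables and only injective solutions. Its projection to two variables is $<$, $>$ or $\neq$. Thus $\Gamma$ pp-defines $<$ or $\neq$.

Now $\theta^+$ is equivalent to the conjunction of $\theta$ with $x<y$ for every weak inequality $x\le y$ of $\theta^-$. The same holds with $x\neq y$ in place of $x<y$. In either case $\Gamma$ pp-defines $\theta^+$. Since $\Gamma$ does not pp-define $L$, Lemma~\ref{lem:defineL} gives the required formula.

The algorithm stores these finitely many left-simple formulas. It substitutes them for the parts of $\phi^+$, which keeps the size $O(m)$, and applies Lemma~\ref{lem:onesided}.
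\end{proof}

\section{Languages That Define $L$ and Its Dual}
\label{sect:hard}

In this section we build $\forall\exists\wedge$-formulas over $(\Q;L,\dL)$. We may use $x<z$, which is $L(x,x,z)$. If $\Gamma$ pp-defines $L$ and $\dL$, we substitute the definitions and quantify their auxiliary variables innermost. This gives sentences over $\Gamma$ that are larger by only a constant factor.

\begin{definition}
Let $I,J$ be finite sets. A formula $F(\bar a,\bar b)$ with free variables $\bar a=(a_i)_{i\in I}$ and $\bar b=(b_j)_{j\in J}$ \emph{represents} a set $E\subseteq I\times J$ if
\begin{itemize}
\item $F$ entails $a_i<b_j$ for all $(i,j)\in E$, and
\item every injective assignment with $a_i<b_j$ for all $(i,j)\in E$ satisfies $F$.
\end{itemize}
\end{definition}

The next lemma lets us compute with represented sets. Each operation uses each given formula only once, and adds a number of constraints that is linear in the sizes of the index sets.

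\begin{lemma}
\label{lem:ops}
Let $U\subseteq I$ and $V\subseteq J$. Let $F(\bar a,\bar b)$ represent $E\subseteq I\times J$, and let $F'(\bar b,\bar c)$ represent $E'\subseteq J\times J'$.
\begin{enumerate}
\item \emph{(Start)} The formula $\exists z\,(\bigwedge_{i\in U}a_i<z\wedge\bigwedge_{j\in V}z<b_j)$ represents $U\times V$.
\item \emph{(Product)} The formula $\exists\bar b\,(F\wedge F')$ represents the composition $E\circ E'$.
\item \emph{(Erasure)} The following formula, with free variables $\bar a',\bar b'$, represents $E\setminus(U\times V)$:
\begin{multline*}
\forall y\,\exists\bar a\,\exists\bar b\ \Bigl(F(\bar a,\bar b)\wedge\bigwedge_{i\in I}L(a_i',y,a_i)\wedge\bigwedge_{j\in J}\dL(b_j',y,b_j)\\
\wedge\bigwedge_{i\notin U}a_i'<a_i\wedge\bigwedge_{j\notin V}b_j<b_j'\Bigr).
\end{multline*}
\item \emph{(Test)} The sentence $\exists\bar a\,\exists\bar b\,\exists z\,(F\wedge\bigwedge_{j\in J}b_j<z\wedge\bigwedge_{i\in I}z<a_i)$ is true if and only if $E=\emptyset$.
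\end{enumerate}
\end{lemma}

\begin{proof}
Item (1) follows from density. In (2), the entailment follows from transitivity. Conversely, take an injective assignment to $\bar a,\bar c$ that satisfies the inequalities of $E\circ E'$. The inequalities of $E$ and $E'$ confine each $b_j$ to a nonempty open interval. We choose the $b_j$ in these intervals so that the assignment stays injective.

For (3), suppose that the formula holds and let $(i,j)\in E\setminus(U\times V)$. Choose $y=b_j'$ if $i\notin U$. Otherwise $j\notin V$, and we choose $y=a_i'$. In both cases we obtain $a_i'<a_i<b_j<b_j'$.

Conversely, take an injective assignment to $\bar a',\bar b'$ that satisfies the inequalities of $E\setminus(U\times V)$, and let $y$ be arbitrary. Call $i$ \emph{live} if $i\notin U$ or $a_i'=y$. Call $j$ \emph{live} if $j\notin V$ or $b_j'=y$. The constraints outside $F$ say exactly that $a_i'<a_i$ for live $i$ and $b_j<b_j'$ for live $j$. By injectivity, no pair in $U\times V$ has both members live. So $a_i'<b_j'$ for every $(i,j)\in E$ with both members live. Put $a_i$ slightly above $a_i'$ for live $i$, and $b_j$ slightly below $b_j'$ for live $j$. Put the remaining $a_i$ very low and the remaining $b_j$ very high, using distinct values throughout. All inequalities of $E$ now hold, and hence so does $F$.

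In (4), a pair $(i,j)\in E$ gives $a_i<b_j<z<a_i$. If $E=\emptyset$, any injective assignment with all $b_j$ below $z$ and all $a_i$ above $z$ is a solution.
\end{proof}

\begin{proposition}
\label{prop:lower}
Let $\Gamma$ pp-define $L$ and $\dL$, and suppose that $\Qcsp(\Gamma)$ can be solved in time $O(m^\alpha)$, where $\alpha\ge1$. Then:
\begin{enumerate}
\item for each fixed $k$, cliques of size $3k$ in $N$-vertex graphs can be detected in time $O(N^{\alpha(k+1)})$;
\item Orthogonal Vectors can be solved in time $O((Nd)^\alpha)$;
\item triangles in graphs with $e$ edges can be detected in time $O(e^\alpha)$.
\end{enumerate}
The reductions use $3N$ universal quantifiers, $d$ universal quantifiers, and one universal quantifier, respectively.
\end{proposition}

\begin{proof}
(1) Let $H$ be a loopless graph with $N$ vertices. All index sets will be the set $\mathcal K$ of $k$-element sets of vertices. Let $\mathcal C\subseteq\mathcal K$ be the set of $k$-cliques. For a vertex $w$ put
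\[
U_w=\{K\in\mathcal K\mid \text{some vertex of $K$ is not adjacent to $w$}\},\quad
V_w=\{K\in\mathcal K\mid w\in K\}.
\]
A pair $(K,K')$ avoids all $N$ rectangles $U_w\times V_w$ exactly when every vertex of $K$ is adjacent to every vertex of $K'$. In that case $K$ and $K'$ are disjoint.

Start with $\mathcal C\times\mathcal C$ and erase these rectangles. The result represents the set $E$ of pairs whose union is a $2k$-clique. Take the product of two copies of this formula and erase the $N$ rectangles once more. A pair $(K,K'')$ remains if and only if $K\cup K'\cup K''$ is a $3k$-clique for some $K'\in\mathcal K$. So the test gives a sentence that is false if and only if $H$ has a $3k$-clique. We used $O(N)$ operations of size $O(N^k)$ each. Hence the sentence can be written in prenex form in time $O(N^{k+1})$.

(2) Let $I$ and $J$ be the two lists. Start with $I\times J$. For each of the $d$ coordinates, erase the rectangle of pairs in which both vectors have a $1$ there. Exactly the orthogonal pairs remain, and we apply the test. The sentence has size $O(Nd)$.

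(3) Take variables $a_v,b_v,c_v$ for the non-isolated vertices $v$, and consider
\[
\exists\bar a\,\forall y\,\exists\bar b\,\exists\bar c\ \bigwedge_{(u,v)}\bigl(L(a_u,y,b_v)\wedge b_u<c_v\wedge\dL(a_v,y,c_u)\bigr),
\]
where $(u,v)$ ranges over both orientations of all edges. If $uvw$ is a triangle, then $y=a_u$ forces $a_u<b_v<c_w<a_u$. Suppose that there is no triangle, and let EP choose distinct values for $\bar a$. If $y=a_u$, EP plays $(b_v,c_v)=(y+1,y-1)$ for the neighbours $v$ of $u$, and $(b_v,c_v)=(y-2,y+2)$ for all other $v$. If $y$ equals no $a_u$, EP uses the second choice for all $v$. All constraints hold, because no two neighbours of a vertex are adjacent.
\end{proof}

The clique reduction is monotone, and this gives an unconditional bound. Let $\Phi$ be a sentence with constraints $C_1,\ldots,C_p$. For $\xi\in\{0,1\}^p$, put $f_\Phi(\xi)=1$ if $\Phi$ is false when only the constraints $C_i$ with $\xi_i=1$ are kept. The function $f_\Phi$ is monotone.

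\begin{proposition}
\label{prop:monotone}
Let $\Gamma$ pp-define $L$ and $\dL$, and let $\varepsilon>0$. There are sentences $\Phi$ over $\Gamma$ of arbitrarily large size $m$ such that every monotone circuit for $f_\Phi$ has $\Omega(m^{3-\varepsilon})$ gates.
\end{proposition}

\begin{proof}
Fix $k$ with $3k/(k+1)>3-\varepsilon$. In the clique reduction, the quantifier prefix depends only on $N$ and $k$. The graph determines only which constraints of the following kinds are present:
\begin{itemize}
\item $a_K<z$ and $z<b_K$ in a start formula, present when $K$ is a clique;
\item $a_K'<a_K$ in the erasure for $w$, present when $w$ is adjacent to all of $K$.
\end{itemize}
Each of these conditions is a constant or a conjunction of at most $k^2$ edge variables. Let $\Phi$ be the sentence with all these constraints present, translated into $\Gamma$. Its size is $m=\Theta(N^{k+1})$. Feed the same input bit to all atoms that come from one constraint. Then a monotone circuit with $g$ gates for $f_\Phi$ yields a monotone circuit with $g+O(N^{k+1})$ gates for $3k$-cliques. By Theorem~\ref{thm:AB}, we have $g=\Omega(N^{3k}/(\log N)^{3k})$, which is $\Omega(m^{3-\varepsilon})$.
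\end{proof}

For $\Gamma=(\Q;L,\dL)$ the exponent $3$ is optimal. Evaluating~\eqref{eq:rec} stage by stage, with the entries of $Z_0$ as inputs, computes $f_\Phi$ with $O(m^3)$ monotone gates.

\section{Classification}
\label{sect:class}

We first state the result for all GOH languages, whether dually-closed or not.

\begin{theorem}
\label{thm:main}
Let $\Gamma$ be a Guarded Ord-Horn language.
\begin{enumerate}
\item For every $\varepsilon>0$, $\Qcsp(\Gamma)$ can be solved deterministically in time $O(m^{\omega+\varepsilon})$.
\item If $\Gamma$ fails to pp-define $L$ or fails to pp-define $\dL$, then $\Qcsp(\Gamma)$ can be solved deterministically in time $m^{1+o(1)}$.
\item If $\Gamma$ pp-defines both $L$ and $\dL$, then the exponent of $\Qcsp(\Gamma)$ is exactly $\omega$ under the $k$-Clique hypothesis, and at least $2$ under SETH. Unconditionally, for every $\varepsilon>0$ there are arbitrarily large instances $\Phi$ for which $f_\Phi$ needs monotone circuits of size $\Omega(m^{3-\varepsilon})$.
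\end{enumerate}
\end{theorem}

\begin{proof}
For (1), replace the constraints by fixed GOH definitions and apply Lemma~\ref{lem:guards} and Proposition~\ref{prop:omega}. For (2), apply Proposition~\ref{prop:linear} to $\Gamma$ or to the language of its duals, which is GOH and has the same QCSP.

For (3), suppose that there is an $O(m^\alpha)$ algorithm with $1\le\alpha<\omega$. Choose $\alpha'$ with $\alpha<\alpha'<\omega$. Then $\alpha(k+1)\le\alpha'k$ for all large $k$, so Proposition~\ref{prop:lower}(1) refutes the $k$-Clique hypothesis. If $\alpha<2$, then Proposition~\ref{prop:lower}(2) solves Orthogonal Vectors with $d=c\log N$ in time $O(N^{1+\alpha/2})$ for every $c$, which refutes SETH. The last claim is Proposition~\ref{prop:monotone}.
\end{proof}

For dually-closed languages, a single relation divides the tractable case.

\begin{theorem}
Let $\Gamma$ be a dually-closed temporal language. Then exactly one of the following holds.
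\begin{enumerate}
\item $\Gamma$ is Guarded Ord-Horn and does not pp-define $L$. Then $\Qcsp(\Gamma)$ can be solved in time $m^{1+o(1)}$.
\item $\Gamma$ is Guarded Ord-Horn and pp-defines $L$. Then $\Qcsp(\Gamma)$ has exponent at most $\omega$, and exactly $\omega$ under the $k$-Clique hypothesis.
\item $\Gamma$ is not Guarded Ord-Horn. Then $\Qcsp(\Gamma)$ is NP-hard or coNP-hard.
\end{enumerate}
\end{theorem}

\begin{proof}
A dually-closed language that pp-defines $L$ also pp-defines $\dL$. So the first two cases follow from Theorem~\ref{thm:main}. The third is Wrona's Theorem~\ref{thm:wrona}.
\end{proof}

\end{document}
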